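# A SHORT PROOF OF POTRA'S SEMI-LOCAL THEOREM FOR NEWTON-LIKE METHODS, WITH TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [6] F.-A. Potra analysed the iterative procedures

$$Fx_n+A_n(x_{n+1}-x_n)=0,\qquad A_n\in\{\delta F(x_{p_n},x_{q_n}),\ \delta F(x_{q_n},x_{p_n})\},\qquad n=0,1,2,\dots \tag{1}$$

Here $F$ acts between Banach spaces, $\delta F$ approximates $F'$, and the integers $p_n,q_n$ are subject only to

$$p_0=0,\quad q_0=-1,\qquad 0\le p_n\le n,\quad -1\le q_n\le p_n. \tag{2}$$

Newton's method, the secant method, and their variants which keep one operator for several steps are all of this form. Theorem 3.1 of [6] asserts convergence under a hypothesis of Kantorovich type, with upper and lower error bounds. We give a short proof of that theorem, after two corrections without which it is false. The second part of [6], on ordered spaces, is independent of it and is not considered here.

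The proof in [6] rests on four estimates, numbered there (17), (20), (21) and (25): two remainder inequalities and two bounds for inverse operators. We replace all four by one triangle inequality. This is possible because the operators $A_n$ and the means of $F'$ over segments are objects of the same kind, which can be compared through a value of $F'$. Only $A_n$ has to be inverted, and the limit of the scalar sequence need not be identified. The two halves of the upper estimate, the second of which is not verified in [6], come from a single chain of inequalities.

The corrections are these. A step with $n\ge1$ that uses $x_{-1}$ again needs a compatibility condition, (6) below. Also, one term of the lower bound is printed in [6] with the wrong sign. Neither correction affects Newton's method, and neither gives up anything that the argument of [6] establishes. Proposition 3.3 gives a counterexample for each. These remarks refer to the preprint of March 1982.

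We keep the comparison with a scalar sequence, which occurs in the statement itself. This device is due to Kantorovich [4]; see Ortega [5] and Ciarlet and Mardare [1] for Newton's method, and Potra [7] and Yamamoto [9] for later work on Newton-like methods. The reduction to $A_0=I$ and the majorization of the residual are used in the simplified proof of Kantorovich's theorem by Ferreira and Svaiter [2], which covers Newton's method only. Potra [6] noticed that the mean of $F'$ is an admissible $\delta F$, and used this to deduce a corollary; here it is the basis of the proof. The word "slope" is borrowed from Schmidt [8]. The lower bound is obtained as in [6], by an idea going back to Gragg and Tapia [3].

## 2. Notation

All norms are written $|\cdot|$, and $B(X,Y)$ is the space of bounded linear operators from $X$ into $Y$. We use Banach's lemma in the following form: if $X$ is a Banach space, $A\in B(X,X)$ and $|I-A|\le1-w$ with $w>0$, then $A$ is invertible and $|A^{-1}|\le1/w$.

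The interior of $D$ is denoted by $\mathring D$. If $D$ is convex, $x\in\mathring D$ and $y\in D$, then the segment from $x$ to $y$ lies in $\mathring D$, except possibly for $y$.

The procedure (1) is called well defined if each step has a solution $x_{n+1}\in\mathring D$. If $Fx_n=0$ we take $x_{n+1}=x_n$.

With $t_0$ as in (5) below, the error bounds involve the quantities

$$h(x)=t_0-|x-x_0|,\qquad h_n=h(x_n),$$

$$\rho_n=\big(|x_n-x_{p_{n-1}}|+|x_{n-1}-x_{p_{n-1}}|+|x_{p_{n-1}}-x_{q_{n-1}}|\big)\,|x_n-x_{n-1}|,$$

$$\gamma_n=h_{p_n}+h_{q_n},\qquad \kappa_n=|x_n-x_{p_n}|+\tfrac12|x_{p_n}-x_{q_n}|,\qquad \beta_n=\tfrac12\gamma_n+\kappa_n .$$

## 3. Semi-local convergence

**3.1. Theorem.** *Let $X,Y$ be Banach spaces, $D\subset X$ a convex set, and $F:D\to Y$ an operator which is Fréchet differentiable on $\mathring D$. Let $x_0,x_{-1}\in\mathring D$, let $\delta F:\mathring D\times\mathring D\to B(X,Y)$, and let $p_n,q_n$ satisfy (2). Assume that $A_0$ has a bounded inverse $T_0$ and that, for some $a>0$ and $b,c\ge0$,*

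$$|x_0-x_{-1}|\le c,\qquad |T_0Fx_0|\le b,\qquad ac+2(ab)^{1/2}\le1, \tag{3}$$

$$|T_0(\delta F(x,y)-F'(z))|\le a(|x-z|+|y-z|),\qquad x,y,z\in\mathring D. \tag{4}$$

*Put*

$$t_{-1}=\frac{1+ac}{2a},\quad t_0=\frac{1-ac}{2a},\quad d=\Big(t_0^2-\frac ba\Big)^{1/2},\quad t_{n+1}=t_n-\frac{t_n^2-d^2}{t_{p_n}+t_{q_n}}. \tag{5}$$

*Assume that the closed ball $U$ with center $x_1=x_0-T_0Fx_0$ and radius $r_1=t_0-b-d$ lies in $D$, and that $F$ is continuous at each point of $U$. Finally, at any step $n\ge1$ with $q_n=-1$, assume that*

$$|T_0(A_n-A_0)|\le a|x_{p_n}-x_0|. \tag{6}$$

*Then the procedure (1) is well defined, and $x_n$ converges to a point $x^*\in U$ with $Fx^*=0$. For every $n\ge1$,*

$$|x_n-x^*|\le h_n-(h_n^2-\rho_n)^{1/2}\le t_n-d. \tag{7}$$

*For every $n\ge0$ with $\gamma_n\ge0$, in particular whenever $q_n\ge0$,*

$$|x_n-x^*|\ge\big(\beta_n^2+\gamma_n|x_n-x_{n+1}|\big)^{1/2}-\beta_n. \tag{8}$$

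**Proof.** If $b=0$, then $x_n=x_0$ and $t_n=d$ for $n\ge0$ (a quotient $0/0$ in (5) is read as $0$), and the assertions are trivial. Let $b>0$.

Replace $F,\delta F$ by $T_0F,T_0\delta F$, and multiply the norm of $X$ by $a$. The iterates do not change and the estimates are homogeneous. So we may assume $Y=X$, $A_0=I$ and $a=1$. Then

$$t_{-1}+t_0=1,\qquad t_{-1}-t_0=c,\qquad t_0-t_1=b,\qquad r_1=t_1-d,\qquad t_0>d.$$

Write $w_n=t_{p_n}+t_{q_n}$. If $t_{-1}\ge\dots\ge t_n>d$, then $w_n>t_n+d$, and (5) gives $0<t_n-t_{n+1}<t_n-d$. Hence the $t_n$ decrease and stay above $d$.

*Slopes.* Call $L\in B(X,X)$ a *slope at* $u,v$ if

$$|L-F'(z)|\le|u-z|+|v-z|\qquad\text{for all } z\in\mathring D.$$

By (4), either choice of $A_n$ is a slope at $x_{p_n},x_{q_n}$. Also by (4), $\delta F(x,x)=F'(x)$, so $F'$ is Lipschitz with constant $2$. Thus, for $x\in\mathring D$ and $y\in U$, the fundamental theorem of calculus gives

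$$Fx-Fy=S(x,y)(x-y),\qquad\text{where}\quad S(x,y)=\int_0^1F'(x+s(y-x))\,ds.$$

The integrand is within $2(1-s)|x-z|+2s|y-z|$ of $F'(z)$, so $S(x,y)$ is a slope at $x,y$.

Let $L$ be a slope at $u,v$, with $u\in\mathring D$, and let $M$ be a slope at $x,y$. Comparing both with $F'(u)$, we get

$$|L-M|\le|x-u|+|y-u|+|u-v|. \tag{9}$$

In particular, since $I=A_0$ is a slope at $x_0,x_{-1}$ and $c=1-2t_0$,

$$|I-M|\le1-h(x)-h(y),\qquad\text{and so}\qquad |M\xi|\ge\big(h(x)+h(y)\big)|\xi|\quad(\xi\in X). \tag{10}$$

*Convergence.* We show by induction on $n\ge1$ that $x_{-1},\dots,x_n$ exist, lie in $\mathring D$, and satisfy

$$|x_i-x_j|\le t_i-t_j,\qquad -1\le i\le j\le n. \tag{11}$$

It suffices to check (11) for consecutive indices. Note that (11) places $x_1,\dots,x_n$ in the interior of $U$, hence in $\mathring D$, and gives $h_j\ge t_j$ for $0\le j\le n$. The case $n=1$ follows from (3).

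Assume the claim for $n$. Subtract $Fx_{n-1}-Fx_n$ from $Fx_{n-1}=A_{n-1}(x_{n-1}-x_n)$, and do the same for the function $t^2-d^2$:

$$\begin{aligned}Fx_n&=\big(A_{n-1}-S(x_{n-1},x_n)\big)(x_{n-1}-x_n),\\ t_n^2-d^2&=\big(w_{n-1}-t_{n-1}-t_n\big)(t_{n-1}-t_n).\end{aligned}$$

Apply (9) to the first line, with $u=x_{p_{n-1}}$. By (11), the three distances that appear have sum at most $w_{n-1}-t_{n-1}-t_n$. Therefore

$$|Fx_n|\le\rho_n\le t_n^2-d^2. \tag{12}$$

Moreover $|I-A_n|\le1-w_n$. This follows from (10) if $q_n\ge0$. If $q_n=-1$, it follows from (6), because then $1-w_n=t_0-t_{p_n}$. By Banach's lemma $x_{n+1}$ exists, and

$$|x_n-x_{n+1}|\le(t_n^2-d^2)/w_n=t_n-t_{n+1}.$$

This completes the induction.

By (11), $(x_n)$ is a Cauchy sequence, and its limit $x^*$ satisfies $|x_n-x^*|\le t_n-d$. Taking $n=1$ shows that $x^*\in U$. Since $(x_n)$ converges, $\rho_n\to0$, and (12) gives $Fx^*=0$.

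*Error bounds.* Put $e=|x_n-x^*|$ and $S=S(x_n,x^*)$, so that $Fx_n=S(x_n-x^*)$. Let $\varphi(r)=r(2h_n-r)$. Since $h(x^*)\ge h_n-e$ and $h_n\ge t_n$, (10) and (12) give, for $n\ge1$,

$$\varphi(e)\le|Fx_n|\le\rho_n\le t_n^2-d^2\le\varphi(t_n-d).$$

Both $e$ and $t_n-d$ lie in $[0,h_n]$. On this interval $\varphi$ has the increasing inverse $s\mapsto h_n-(h_n^2-s)^{1/2}$, and applying it proves (7).

Finally, $A_n(x^*-x_{n+1})=(S-A_n)(x_n-x^*)$. Estimate the left side by (10) and the right side by (9). For $\gamma_n\ge0$ this gives

$$\gamma_n\big(|x_n-x_{n+1}|-e\big)\le\gamma_n|x^*-x_{n+1}|\le(2\kappa_n+e)\,e.$$

Hence $(e+\beta_n)^2\ge\beta_n^2+\gamma_n|x_n-x_{n+1}|$, which is (8). ∎

We now compare the statement with that of [6].

Condition (6) is absent there. It is empty if $q_n\ge0$ for all $n\ge1$, as in Newton's method and the secant method. It follows from (4) if $c=0$. It also holds for the multi-step secant method, whose first steps all use $A_0$. The induction in [6] uses $|x_{q_n}-x_0|\le t_0-t_{q_n}$ for $n\ge1$, which for $q_n=-1$ reads $|x_{-1}-x_0|\le-c$. So (6) holds automatically in every case where that induction is valid.

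Our (7) is formula (12) of [6]. Our (8) is formula (13) of [6], except that the latter has $\frac12\gamma_n-\kappa_n$ in place of $\beta_n=\frac12\gamma_n+\kappa_n$. The last inequality of the proof in [6] in fact yields the plus sign. Nothing is lost by requiring $\gamma_n\ge0$: the triangle inequality gives $\beta_n\ge h_n\ge0$, so for $\gamma_n<0$ the right side of (8) cannot be positive.

For Newton's method $\kappa_n=0$, and we recover the corollary drawn in [6].

**3.2. Corollary.** *Let $X,Y,D,F$ be as in the first sentence of Theorem 3.1. Let $x_0\in\mathring D$, and let $F'(x_0)$ have a bounded inverse $T_0$. Assume that $a>0$ and*

$$|T_0Fx_0|\le b,\qquad 4ab\le1,\qquad |T_0(F'(x)-F'(y))|\le2a|x-y|\quad(x,y\in\mathring D).$$

*Define $t_0$ and $U$ with $c=0$, and assume that $U\subset D$ and that $F$ is continuous at each point of $U$. Then Newton's method started at $x_0$ is well defined and converges to a root $x^*\in U$. For $n\ge1$,*

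$$\big(h_n^2+2h_n|x_n-x_{n+1}|\big)^{1/2}-h_n\le|x_n-x^*|\le h_n-\big(h_n^2-|x_n-x_{n-1}|^2\big)^{1/2}.$$

**Proof.** Take $x_{-1}=x_0$, $p_n=q_n=n$ for $n\ge1$, and $\delta F=S$. The computation showing that $S(x,y)$ is a slope gives (4). ∎

It remains to show that the two corrections are needed.

**3.3. Proposition.** *(i) If (6) is omitted from Theorem 3.1, the procedure (1) need not be well defined.*

*(ii) If $\beta_n$ is replaced by $\frac12\gamma_n-\kappa_n$, then (8) can fail, even for the secant method.*

**Proof.** In both examples $X=Y=D=\mathbb R$.

(i) Let $Fx=x/2$, $\delta F(x,y)=\frac12+x-y$, $x_0=\frac18$, $x_{-1}=-\frac38$, and $A_0=\delta F(x_0,x_{-1})=1$. Then (3) and (4) hold with $a=1$, $b=\frac1{16}$, $c=\frac12$. Choose $p_1=0$, $q_1=-1$ and $A_1=\delta F(x_{-1},x_0)=0$. Since $Fx_1=\frac1{32}\ne0$, no $x_2$ satisfies (1).

(ii) Let $Fx=x^2-2$, $\delta F(x,y)=x+y$, $x_{-1}=x_0=1$, $p_n=n$ and $q_n=n-1$. The hypotheses hold with $a=b=\frac12$, $c=0$. We find

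$$t_0=1,\qquad x_1=\tfrac32,\qquad x_2=\tfrac75,\qquad x^*=\sqrt2,\qquad \gamma_1=\tfrac32,\qquad \kappa_1=\tfrac14.$$

The altered bound would give $|x_1-x^*|\ge(2/5)^{1/2}-\frac12>0.13$, whereas $\frac32-\sqrt2<0.09$. ∎
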